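# A Short Proof of the Bentkus–van Zuijlen Bounds for the Sample Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the tail bounds of Bentkus and van Zuijlen for the variance of an i.i.d. sample. The constants and hypotheses are unchanged: a finite fourth moment for downward deviations of the sample variance, and values in $[0,1]$ for upward deviations. The proof uses the inequality $e^y\ge 1+y$ twice. For observations in $[0,1]$, the bounds in terms of the mean and the variance then follow by factoring a difference of squares.

## 1. Introduction and Results

Consider independent copies $X_1,\dots,X_n$, $n\ge2$, of a random variable $X$ with $\mathbb EX^4<\infty$, and put

$$\mu=\mathbb EX,\qquad \sigma^2=\mathbb E(X-\mu)^2,\qquad \omega=\mathbb E(X-\mu)^4,\qquad k=\lfloor n/2\rfloor .$$

The quantity to be estimated is the error $T=\sigma^2-\widehat\sigma^2$ of the sample variance

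$$\widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n(X_i-\overline X)^2=\binom n2^{-1}\sum_{i<j}\frac{(X_i-X_j)^2}{2},\tag{1.1}$$

where $\overline X=(X_1+\dots+X_n)/n$. We suppose that $\sigma^2>0$, since otherwise $T=0$ almost surely.

This section states the two theorems of Bentkus and van Zuijlen [1] and compares our argument with earlier ones. Section 2 contains a moment inequality needed only for the second theorem. Both theorems are proved in Section 3.

For $0<p<1$ and $q=1-p$, the Hoeffding function is

$$H(x;p)=\Bigl(1+\frac{qx}{p}\Bigr)^{-qx-p}(1-x)^{qx-q},\qquad 0\le x\le1,\tag{1.2}$$

with $0^0=1$, and $H(x;p)=0$ for $x>1$. The main result of [1] is the following.

**Theorem 1.1** ([1, Theorem 1.1]). *Let $t\ge0$ and $\omega\le\omega_0<\infty$. Then*

$$\mathbb P\{T\ge t\}\le H^k\Bigl(\frac t{\sigma^2};p\Bigr),\qquad p=\frac{s^2}{1+s^2},\quad s^2=\frac{\sigma^4+\omega_0}{2\sigma^4}.\tag{1.3}$$

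*If in addition $0\le X\le1$, then*

$$\mathbb P\{T\le -t\}\le H^k\Bigl(\frac{2t}{1-2\sigma^2};p\Bigr),\qquad p=\frac{s^2}{1+s^2},\quad s^2=\frac{2\sigma^4+2\omega_0}{(1-2\sigma^2)^2}.\tag{1.4}$$

*For fixed $t$ and $\sigma^2$, each bound is nondecreasing in $p$, $s^2$, and $\omega_0$. It is strictly increasing when the first argument of $H$ lies in $(0,1]$.*

For $0\le X\le 1$ the parameter $\omega_0$ can be eliminated. Divide the possible pairs $(\mu,\sigma^2)$ into the regions

$$D_1:\ \sigma^2\le(1-\mu)\bigl(\tfrac12-\mu\bigr),\qquad D_3:\ \sigma^2\le\mu\bigl(\mu-\tfrac12\bigr),\qquad D_2:\ \text{all other pairs}.$$

With $a=\mu(1-\mu)(2\mu-1)^2$ and $b=8\mu^2-8\mu+3$, set

$$s_*^2=\begin{cases}\dfrac{\sigma^4+(1-\mu)^4}{2(1-\mu)^2\sigma^2}&\text{on }D_1,\\[2ex] \dfrac{a+b\sigma^2+4\sigma^4}{8\sigma^4}&\text{on }D_2,\\[2ex] \dfrac{\sigma^4+\mu^4}{2\mu^2\sigma^2}&\text{on }D_3.\end{cases}\tag{1.5}$$

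**Theorem 1.2** ([1, Theorem 1.3]). *Let $0\le X\le1$, $t\ge0$, and $\kappa=(1-2\sigma^2)/(2\sigma^2)$. Then*

$$\mathbb P\{T\ge t\}\le H^k\Bigl(\frac t{\sigma^2};\frac{s_*^2}{1+s_*^2}\Bigr),\qquad \mathbb P\{T\le-t\}\le H^k\Bigl(\frac{2t}{1-2\sigma^2};\frac{s_*^2}{\kappa^2+s_*^2}\Bigr).\tag{1.6}$$

The proof of Theorem 1.1 in [1] follows Hoeffding [2]. It has four steps:

1. The statistic is represented as an average, over $n!$ permutations, of sums of independent terms. This gives a comparison of expectations of convex functions.
2. The exponential Chebyshev inequality is applied.
3. Each term is replaced by an extremal two-point variable, using a lemma quoted from another paper.
4. The resulting expression is minimized over one parameter.

The first two steps remain the standard treatment of $U$-statistics; see Pitcan [3]. The exponential case of the lemma in step 3 goes back to Bennett [4]. It is usually proved by constructing a parabola above the exponential function, as in [5, Appendix 2.A].

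We replace steps 1–3 by the two displays (3.4) and (3.5). Both come from one weighted Jensen inequality. In the first, the weight is the indicator of the tail event. All pairs of observations have the same distribution on this event, so a single fixed pairing of the sample suffices. In the second, the weight is the kernel of the $U$-statistic. The result comes out in a form that also shows the monotonicity in $p$.

These devices have precedents. Conditioning on the tail event is the idea of the entropy arguments of Csiszár [6] and, for dependent summands, of Gavinsky et al. [7]. We use it without entropy. Inequality (3.5) is Bennett's lemma, and it is known to follow from Jensen's inequality; see Guljaš et al. [8] and the account in Agnew [9]. Applying Jensen's inequality to the derivative of a Laplace transform is familiar from Janson [10]. Proposition 3.1 below is, as a statement, a consequence of [2, Theorem 3 and Section 5]. None of these results is assumed in our proofs.

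The longest argument in [1] is the fourth moment estimate behind Theorem 1.2. It constructs three families of extremal distributions and fits a quartic polynomial to each. Related quartics appear in Sharma et al. [11]. We observe that the polynomials of [1] all have the form $r^2(z+c)^2-(z^2-c^2)^2$. In this form their sign and expectation can be read off, and the extremal distributions are not needed. The analysis in [1] also gives the sharpness of the moment estimate and treats noncentral moments. Neither theorem uses these facts, and we do not reprove them.

### Conclusions

Both theorems hold by an argument with no permutation representation, convex comparison theorem, or extremal distribution. The bounds are those of [1]. What is contributed here is the reduction of Theorem 1.1 to two uses of one elementary inequality, and the direct derivation of (1.5).

## 2. Upper Bounds for the Fourth Moment

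**Lemma 2.1.** *Let $0\le X\le1$, $c\in\mathbb R$, and $r=\max\{\mu+c,\,1-\mu-c\}$. Then*

$$\omega\le r^2(\sigma^2+c^2)+2c^2\sigma^2-c^4.\tag{2.1}$$

*Proof.* The variable $Z=X-\mu$ satisfies $|Z-c|\le r$. Hence $(Z^2-c^2)^2\le r^2(Z+c)^2$. Take expectations and use $\mathbb EZ=0$. □

**Corollary 2.2.** *If $0\le X\le1$, then $\omega+\sigma^4\le2\sigma^4s_*^2$.*

*Proof.* On $D_2$ take $c=\frac12-\mu$, so that $r=\frac12$. Then (2.1) reads

$$4\omega\le c^2(1-4c^2)+(1+8c^2)\sigma^2=a+b\sigma^2,$$

which is the claim.

On $D_1$ put $\nu=1-\mu$ and take $c=\sigma^2/\nu$. The inequality defining $D_1$ says that $\mu+c\le\frac12$, so $r=\nu-c$. Since $\sigma^2=\nu c$, (2.1) gives

$$\omega\le(\nu-c)^2(\nu c+c^2)+2\nu c^3-c^4=\nu c\,(\nu^2-\nu c+c^2).$$

Thus $\omega+\sigma^4\le\sigma^2(\nu^2+\sigma^4/\nu^2)=2\sigma^4s_*^2$. Replacing $X$ by $1-X$ gives the claim on $D_3$. □

## 3. Proofs

Let $\rho,V\ge0$ be random variables with $\mathbb E\rho<\infty$, and let $m\in\mathbb R$ and $h\ge0$. Multiplying $e^{-hV}\ge e^{-hm}\bigl(1+h(m-V)\bigr)$ by $\rho$ and taking expectations, we get Jensen's inequality in the form

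$$\mathbb E(\rho V)\le m\,\mathbb E\rho\quad\Longrightarrow\quad\mathbb E\bigl(\rho e^{-hV}\bigr)\ge e^{-hm}\,\mathbb E\rho.\tag{3.1}$$

We also need the usual variational formula for $H$. For $x\ge0$,

$$H(x;p)=\inf_{h\ge0}g(h),\qquad g(h)=e^{h(1-x)}\Bigl(1-\int_0^he^{-u/q}\,du\Bigr).\tag{3.2}$$

Indeed, $g(h)=e^{h(1-x)}(p+qe^{-h/q})$, so $g'(h)$ has the sign of $p(1-x)-(p+qx)e^{-h/q}$. If $x<1$, the minimum is attained where $e^{-h/q}=p(1-x)/(p+qx)$, and it equals

$$\Bigl(\frac{p+qx}{p(1-x)}\Bigr)^{q(1-x)}\frac p{p+qx}=H(x;p).$$

If $x=1$, then $g$ decreases to $p$, and if $x>1$, it decreases to $0$. This proves (3.2).

**Proposition 3.1.** *Let $w\ge0$ be a symmetric Borel function of two variables. Put $W_{ij}=w(X_i,X_j)$ and $W=W_{12}$, and let $\overline W$ be the average of the $W_{ij}$ over $i<j$. Suppose that $\mathbb EW=1$ and $\mathbb EW^2\le1/q$, where $q=1-p\in(0,1)$. Then*

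$$\mathbb P\{\overline W\le1-x\}\le H^k(x;p),\qquad x\ge0.\tag{3.3}$$

*Proof.* Let $A=\{\overline W\le1-x\}$ and $h\ge0$. Permuting the sample changes neither its law nor the event $A$. So $\mathbb E(\mathbb I_AW_{ij})$ is the same for all pairs $i<j$, and therefore

$$\mathbb E(\mathbb I_AW_{ij})=\mathbb E(\mathbb I_A\overline W)\le(1-x)\,\mathbb P(A).$$

Hence (3.1) applies with $\rho=\mathbb I_A$, $V=W_{12}+W_{34}+\dots+W_{2k-1,2k}$, and $m=k(1-x)$. The $k$ terms of $V$ are independent, so

$$e^{-hk(1-x)}\,\mathbb P(A)\le\mathbb E\bigl(\mathbb I_Ae^{-hV}\bigr)\le\bigl(\mathbb Ee^{-hW}\bigr)^k.\tag{3.4}$$

By Fubini's theorem and (3.1) with $\rho=V=W$ and $m=1/q$,

$$\mathbb Ee^{-hW}=1-\int_0^h\mathbb E\bigl(We^{-uW}\bigr)\,du\le1-\int_0^he^{-u/q}\,du.\tag{3.5}$$

Thus $\mathbb P(A)\le g(h)^k$ for every $h\ge0$, and (3.2) gives (3.3). □

*Proof of Theorem 1.1.* Put $Y_{ij}=\frac12(X_i-X_j)^2-\sigma^2$. These variables have mean zero, and by (1.1) their average is $-T$. Expanding $\bigl((X_1-\mu)-(X_2-\mu)\bigr)^4$ gives $\mathbb E(X_1-X_2)^4=2\omega+6\sigma^4$, whence

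$$\mathbb EY_{ij}^2=\frac{\omega+\sigma^4}2\le\frac{\omega_0+\sigma^4}2 .$$

For (1.3) take

$$W_{ij}=1+\frac{Y_{ij}}{\sigma^2}=\frac{(X_i-X_j)^2}{2\sigma^2},\qquad x=\frac t{\sigma^2}.$$

For (1.4), where $0\le X\le1$ and so $\sigma^2\le\mathbb E(X-\frac12)^2\le\frac14$, take

$$W_{ij}=1-\frac{2Y_{ij}}{1-2\sigma^2}=\frac{1-(X_i-X_j)^2}{1-2\sigma^2},\qquad x=\frac{2t}{1-2\sigma^2}.$$

In each case $W\ge0$, $\mathbb EW=1$, and $\mathbb EW^2\le1+s^2=1/q$ with the corresponding $s^2$. The event $\{\overline W\le1-x\}$ is $\{T\ge t\}$ in the first case and $\{T\le-t\}$ in the second. Proposition 3.1 gives both bounds.

For fixed $h>0$, the integral in (3.2) strictly decreases as $p=1-q$ increases. So $H(x;p)$ is nondecreasing in $p$. The increase is strict for $0<x<1$, because the infimum is then attained at a positive $h$, and for $x=1$, because $H(1;p)=p$. Finally, $p$ strictly increases with $s^2$, and $s^2$ with $\omega_0$. □

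*Proof of Theorem 1.2.* By Corollary 2.2, Theorem 1.1 applies with $\omega_0=2\sigma^4s_*^2-\sigma^4$. Then $s^2=s_*^2$ in (1.3) and $s^2=s_*^2/\kappa^2$ in (1.4), which gives (1.6). □
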